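# Nearly Linear Sample Complexity for Hierarchical Reinforcement Learning at Any Height

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity bound for R-MAXQ is quadratic in the number of states and exponential in the height of the task hierarchy. We show that neither dependence is necessary. Consider a finite discounted environment with $S$ states, $A$ primitive actions, bounded rewards, horizon $H=1/(1-\gamma)$, and a known MAXQ hierarchy. For any fixed $\nu>0$, our algorithm learns from a single trajectory without resets. With high probability, it follows an $\epsilon$-recursively optimal policy on all but $\tilde O\big((\kappa+(SA)^\nu)\,SAH^3/\epsilon^2\big)$ steps, where each subtask is judged given the policies of its descendants. The factor $\kappa$ is at most $H$ for every hierarchy and is logarithmic for trees. For trees, a lower bound matches up to $(SA)^\nu$ and logarithms when $H\ge\log_2S$ and $\epsilon/H$ is small. The agent may use any primitive action while exploring, and its computation may be exponential when many subtasks are shared.

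## 1. Introduction

A reinforcement learning agent with a task hierarchy must learn many policies at once, and the problem faced by each task depends on the policies below it. It is natural to ask how much experience this dependence costs.

Two lines of research bear on the question. The first is model-based exploration in flat environments, which began with polynomial bounds on the number of suboptimal steps (Kearns & Singh, 1998; Brafman & Tennenholtz, 2002; Kakade, 2003). Later bounds are linear in the number of states (Szita & Szepesvári, 2010). The second is hierarchical learning in the MAXQ framework (Dietterich, 2000). Jong and Stone (2008) joined the two in R-MAXQ. In our notation, they sketched a bound of $\tilde O(S^2AH^6/\epsilon^3)$ times a factor exponential in the height of the hierarchy.

We introduce REWIND-MAXQ, which works in the same single-trajectory setting but may ignore the hierarchy on exploratory steps. For any fixed $\nu>0$, its bound is $\tilde O((SA)^{1+\nu}H^3/\epsilon^2)$ on trees of any height. An arbitrary hierarchy adds at most $\tilde O(SAH^4/\epsilon^2)$.

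The exponential factor disappears once errors are charged to primitive steps. The second factor of $S$ is harder to remove, because the data influence the questions that are later asked of them. This happens in two ways. A child policy learned from a sample determines which values its parent must estimate from that sample. Also, each sample moves the agent, and so determines what it learns next. We control the first effect with a layered estimator, and the second by having the agent forget part of what it has learned, at several time scales.

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 discusses related work, and Section 7 concludes.

## 2. Hierarchies and Recursive Optimality

Executing primitive action $b$ in state $s$ yields an *outcome* $(r,s')$, drawn from an unknown distribution $p_z$ that depends on the *pair* $z=(s,b)$. Rewards lie in $[0,1]$. The agent rounds them randomly to $\{0,1\}$, preserving their means, so there are $2S$ outcomes. We write $pf$ for the mean of $f$ under $p$, and we regard a function of the state as a function of $s'$.

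The hierarchy is that of Jong and Stone (2008): a known acyclic graph with $K$ composite actions. Each composite action $a$ has child actions, terminal states $T^a$, and goal rewards $\tilde R^a:T^a\to[0,H]$. It invokes applicable children until one returns in a state of $T^a$. Some child is applicable at every nonterminal state, and the root never terminates. Other bounded reward ranges reduce to this case by an affine change of scale.

A *call path* is a nonempty directed path of composite actions. Let $C$ be the number of call paths, and put
$$\kappa=\min\{1+\ln C,\;H\}.$$
The hierarchy is a *tree* if no composite action has two parents; primitive actions may still be shared. For trees, $C\le K^2$.

A hierarchical policy $\pi$ gives each composite action $a$ a map $\pi^a$ from states to applicable children. Let $V^a_\pi(s)\in[0,H]$ be the expected discounted reward of invoking $a$ at $s$, including $a$'s own discounted goal reward. Let $\pi[a\leftarrow\mu]$ replace $\pi^a$ by $\mu$, and define
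$$\Delta_\pi(s)=\max_{a:\,s\notin T^a}\ \max_\mu\ \big(V^a_{\pi[a\leftarrow\mu]}(s)-V^a_\pi(s)\big).$$
Thus $\pi$ is recursively optimal exactly when $\Delta_\pi\equiv0$.

**Definition.** The policy $\pi$ is *$\epsilon$-recursively optimal at $s$* if
$$\bar\Delta_\pi(s):=\sup\ \mathbb E\big[\gamma^\tau\Delta_\pi(s_\tau)\mid s_0=s\big]\le\epsilon,$$
where the supremum is over all ways of choosing primitive actions and all finite stopping times $\tau$.

Taking $\tau=0$ shows that every task is within $\epsilon$ of optimal at $s$, given its descendants. This includes tasks that $\pi$ never calls, so a parent cannot meet the definition by leaving an unused child untrained. Other choices of $\tau$ extend the guarantee to reachable states.

We do not compare root values with those of an exactly recursively optimal policy. A child may be almost indifferent between two exits that its parent values very differently, so that comparison needs further assumptions (Jonsson et al., 2026).

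## 3. The REWIND-MAXQ Algorithm

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and put
$$\eta=\frac{\epsilon}{9H},\qquad L=\lceil H\ln(1/\eta)\rceil,\qquad \ell^*=\lceil\log_2(4H/\eta^2)\rceil .$$
Section 3.4 sets the remaining parameters.

### 3.1. Models, Probes and Tests

Each pair $z$ has a *level* $\ell_z\in\{0,\dots,\ell^*\}$, an *alarm rate* $\beta_z=2^{-\ell_z}$, and a model distribution $q_z$. Initially $\ell_z=0$ and $q_z$ is uniform. The agent computes a recursively optimal policy $\pi$ for the model $q$, from the bottom up. It also solves
$$U(s)=\max_{z=(s,b)}\big[\beta_z+(1-\beta_z)\gamma\,q_zU\big],\tag{1}$$
with maximizing primitive action $\sigma(s)$. All ties are broken by a fixed rule.

The agent explores by running *probes*. A probe follows $\sigma$. After executing $z$, it raises an *alarm* and stops with probability $\beta_z$. Failing that, it stops with probability $1-\gamma$. Thus $U(s)$ is the probability of an alarm according to the model.

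For a call path $c=(a,\dots,a')$, suppose that a primitive action issued by $a'$ has just led to $s'$. Let $V_c(s')\in[0,1]$ be $1/H$ times the value that then remains for $a$, under $\pi$ and $q$. Put
$$f_c(r,s')=(1-\gamma)r+\gamma V_c(s').$$
Call $c$ *relevant* if it can issue one of the first $L$ primitive actions of an invocation of $a$. Here the states and $a$'s choices are arbitrary, but $a$'s descendants follow $\pi$.

The *tests* are $U/4$ and the functions $\eta f_c$ for relevant $c$. A relevant path other than $(a)$ is determined by $a$, its latest choice, and at most $L$ states. The number of tests is therefore at most
$$k=1+\min\{C,\,2K^2LS^L\},\qquad\text{so that}\qquad\ln k=\tilde O(\kappa).$$

### 3.2. Layered Estimators

A pair with alarm rate $\beta<1$ takes its model from an *estimator* with layers $0,\dots,J$. Each layer $i\ge1$ holds its own $n/\beta$ samples. Its base distribution $y_i$ is their empirical distribution, mixed with the uniform distribution at weight $\beta/n$. The base distribution $y_0$ is uniform.

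Layer $i$ maintains a function $G_i$ on outcomes, initially zero, and represents the distribution $q^i\propto y_ie^{G_i}$. The model of the pair is $q^0$.

Let $\lambda=1/(8(J+1))$. For a test $g$ and either sign, put
$$\bar g=\pm(g-q^0g),\qquad F_i=\bar g-4i\lambda\bar g^2\quad(0\le i\le J+1).$$
The *comparison of index* $i\in\{1,\dots,J\}$ *fails* if
$$q^iF_i>q^{i-1}F_{i-1}+\lambda\beta/4 .$$
The corresponding *revision* is
$$G_{i-1}\leftarrow G_{i-1}+\ln(1+\lambda F_{i-1}),\qquad G_i\leftarrow G_i+\ln(1-\lambda F_i/2).\tag{2}$$
Its *weight* is $2^{i-1}$. We will bound the total weight of revisions, so that high layers are seldom revised and the top layer never is.

### 3.3. Blocks and Rewinding

A *token* is a couple $(z,\ell)$ with $\ell<\ell^*$, so there are $\Gamma=SA\ell^*$ tokens. A token is *current* if $\ell=\ell_z$. Each probe step at a pair below level $\ell^*$ carries that pair's current token.

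Algorithm 1 revises the model until it passes the tests derived from it. It then acts until an alarm yields a token. Execution of $\pi$ starts afresh from the root after each probe.

**Algorithm 1** LEAF

```
repeat                                         {one round}
  compute π, U, σ and the tests from q
  check all comparisons of all estimators in use, in a fixed order
  if some comparison fails, revise for the first that does
until no comparison failed
repeat
  while U(s) ≤ η² at the current state s, take the next step of π
  run a probe
until the probe ends in an alarm at a pair z with ℓ_z < ℓ*
return the one-entry list [(z, ℓ_z)]
```

The agent runs BLOCK$(d)$, given in Algorithm 2. Its calls form a $W$-ary tree of *blocks*, which has nothing to do with the task hierarchy. A call to BLOCK$(j)$ has *scale* $j$. It is *pinned* if a revision of weight greater than $\Theta W^j$ occurs during it.

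**Algorithm 2** BLOCK$(j)$

```
if j = 0, return LEAF
list ← empty;  pool(x) ← empty for each token x     {local variables}
repeat W times
  save all levels and estimators, including the functions G_i
  list' ← BLOCK(j−1);  toss a fair coin
  if that sub-block is pinned
    do nothing
  else if the coin shows tails                      {rewind it}
    restore the saved levels and estimators
    append every probe outcome seen during it, in order,
      to the pool of its token
  else
    append list' to list
    for each current token (z,ℓ) occurring at least M_j times in list
      give z a new estimator, built from the first m·2^(ℓ+1)
        entries of pool(z,ℓ)
      ℓ_z ← ℓ+1
return list
```

Estimators thus take all their samples from rewound blocks, while other blocks decide when estimators are built. The agent *halts* if a pool is too short or a leaf needs more than $\Theta W^d$ rounds. We will show that it probably neither halts nor finishes BLOCK$(d)$.

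### 3.4. Parameters

Let $d=1+\lceil1/\nu\rceil$. For an integer $W\ge2$, define the following quantities in turn.

- $\Lambda=\lceil6\ln(9\Gamma W^d/\delta)\rceil$.
- $J$ is the least positive integer with $2^{J-1}>\Theta W^d$, where $\Theta=\lceil4\lambda^{-2}2^{\ell^*}\ln(2S)\rceil$.
- $Q=2kJ\Gamma\Theta W^{3d}$ and $\iota=W\ln(S+1)+\ln(40JQ^2/\delta)$.
- With $B=\ln(2S\,2^{\ell^*}n)$ and $\xi=12B^2/n$, the integer $n$ is the least positive one satisfying
$$\xi\iota\le\lambda^2/(128\cdot3^dJ).\tag{3}$$
- $m=Jn$ and $M_j=m\Lambda^j$.

Finally, take the least $W$ for which
$$(W/3)^d>4\Gamma M_d.\tag{4}$$
Conditions (3) and (4) imply $m\ge3W$ and $W>3\Lambda$. Also $\Lambda\ge16$.

The quantities $\Lambda$ and $J$ are logarithmic, and $m$ is $W+\ln k$ times logarithmic factors. So (4) holds when $W$ exceeds $\max\{(\kappa SA)^{1/d},(SA)^{1/(d-1)}\}$ by a sufficient polylogarithmic factor. Hence
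$$W^d=\tilde O\big(\kappa SA+(SA)^{1+\nu}\big).\tag{5}$$
Here and in Theorem 1, $\tilde O$ hides a polynomial in the logarithms of $S,A,K,H,1/\epsilon,1/\delta$. Its degree and coefficients depend only on $\nu$.

## 4. Analysis of REWIND-MAXQ

As in the analysis of R-MAXQ, we bound the number of exploratory steps and show that the policy in force is nearly optimal at all other steps.

**Theorem 1.** *Fix $\nu>0$. For every environment and hierarchy as in Section 2, and every initial state, the following holds with probability at least $1-\delta$. REWIND-MAXQ runs forever and spends at most*
$$N=\tilde O\!\left(\big(\kappa+(SA)^\nu\big)\frac{SAH^3}{\epsilon^2}\right)$$
*steps in probes. At every other step, it executes a hierarchical policy that is $\epsilon$-recursively optimal at the current state. Execution is interrupted, and the policy changed, only $O(N/H)$ times.*

We first show that accuracy on the tests suffices. We then prove that the estimators achieve it, and finally we count the probes.

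### 4.1. From Accurate Tests to Recursive Optimality

A test $g$ is *accurate at $z$* if
$$|q_zg-p_zg|\le\operatorname{Var}_{p_z}(g)+\beta_z/16 .$$
The model is *accurate* if every test is accurate at every pair with $\beta_z<1$.

**Lemma 2.** *If the model is accurate, then for every state $s$:*

*(a) a probe from $s$ raises an alarm with probability at least $U(s)/2$;*

*(b) $\bar\Delta_\pi(s)\le H\,(5\eta+4U(s)/\eta)$.*

*Proof.* We drop the subscript $z$. For $0<\alpha\le1/4$, let $\varphi(x)=x-\alpha x^2$ and $\psi(x)=x+2\alpha x^2$. Both increase on $[0,1]$, with Lipschitz constants at most 1 and 2 respectively.

Suppose that $f$ takes values in $[0,1]$ and $\alpha f$ is accurate. Then $|qf-pf|\le\alpha\operatorname{Var}_pf+\beta/(16\alpha)$. Since $p\varphi(f)=\varphi(pf)-\alpha\operatorname{Var}_pf$ and $p\psi(f)=\psi(pf)+2\alpha\operatorname{Var}_pf$, the variance terms cancel to give
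$$p\varphi(f)\le\varphi(qf)+\frac{\beta}{16\alpha},\qquad p\psi(f)\ge\psi(qf)-\frac{\beta}{8\alpha}.\tag{6}$$

First take $\alpha=1/4$ and $f=U$. For every action at $s$, concavity of $\varphi$ and (6) give
$$\varphi(U(s))\ge\tfrac34\beta+(1-\beta)\gamma\,\varphi(qU)\ge\tfrac12\beta+(1-\beta)\gamma\,p\varphi(U).$$
For the action $\sigma(s)$, convexity of $\psi$ and (6) give
$$\psi(U(s))\le\tfrac32\beta+(1-\beta)\gamma\,\psi(qU)\le2\beta+(1-\beta)\gamma\,p\psi(U).$$
Neither line needs accuracy when $\beta=1$.

The second line says that $\psi(U)/2$ is a subsolution of the Bellman equation for the true alarm probability under $\sigma$. This proves (a). Let $u$ solve (1) with $p$ in place of $q$. The first line says that $2\varphi(U)$ is a supersolution of that equation, so $u\le2U$.

Now take $\alpha=\eta$. Invoke $a$ at $s$ and run $\pi[a\leftarrow\mu]$ in the true environment. Let $s_t,z_t,c_t$ be the state, pair and call path at step $t\ge0$, and let $v_t$ be the true remaining value divided by $H$. Let $Y_0$ be the model value of $a$ at $s$ under $\pi$, divided by $H$, and let $Y_{t+1}=V_{c_t}(s_{t+1})$. Only $a$ deviates from $\pi$, and $\pi^a$ is optimal in the model. Therefore
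$$q_{z_t}f_{c_t}\le Y_t,\qquad\text{with equality if }\mu=\pi^a.\tag{7}$$

Put $e_t=v_t-\eta-\varphi(Y_t)$, so that $e_t\le1$. We show by backward induction that
$$e_t\le u(s_t)/\eta+\gamma^{L-t}\qquad(t\le L).\tag{8}$$
This is clear if $t=L$. If $a$ has terminated, then $v_t=Y_t$ and $e_t\le0$. If $\beta_{z_t}=1$, then $u(s_t)=1$.

In the remaining case $c_t$ is relevant. By (6), (7) and concavity,
$$\varphi(Y_t)\ge\mathbb E_t\big[(1-\gamma)\varphi(r_t)+\gamma\varphi(Y_{t+1})\big]-\beta/(16\eta).$$
Also $v_t=\mathbb E_t[(1-\gamma)r_t+\gamma v_{t+1}]$ and $\varphi(r)\ge r-\eta$. Hence $e_t\le\beta/(16\eta)+\gamma\mathbb E_te_{t+1}$. Averaging this bound with $e_t\le1$, at weights $1-\beta$ and $\beta$, gives
$$e_t\le\beta/\eta+(1-\beta)\gamma\,\mathbb E_te_{t+1}.$$
The equation for $u$ now yields (8).

For $\mu=\pi^a$, the same induction applies to $e_t=\psi(Y_t)-2\eta-v_t\le1$. It uses equality in (7), convexity, the bound $\psi(r)\le r+2\eta$, and the second half of (6).

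Adding the two bounds at $t=0$ and using $\gamma^L\le\eta$ gives $\Delta_\pi(s)\le H(5\eta+2u(s)/\eta)$. Finally, $u(s)\ge\gamma p_{(s,b)}u$ for every $b$. So $\gamma^tu(s_t)$ is a supermartingale under any choice of actions, and optional stopping together with $u\le2U$ proves (b). ∎

Neither the height nor the number of terminal states enters this lemma.

### 4.2. Properties of an Estimator

For an estimator with alarm rate $\beta$ and true distribution $p$, define the *deficit* of layer $i$ on a function $G$ by
$$D_i(G)=\big(pG-\ln(y_ie^G)\big)/\beta ,$$
where $y_ie^G$ is the mean of $e^G$ under $y_i$. Revisions force deficits to be large, whereas independent samples make them small.

**Lemma 3.** *(a) After revisions of total weight $\omega$, we have $\sum_{i=0}^J2^iD_i(G_i)\ge\lambda^2\omega/4$.*

*(b) Suppose that $G_J=0$, that no comparison for the test $g$ fails, and that $D_J(\ln(1+\lambda F_J))\le\lambda^2/4$ for both signs. Then $g$ is accurate.*

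*Proof.* We use $|F_i|\le\frac32|\bar g|$, and $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$.

(a) A revision of index $i$ changes $\sum_j2^jG_j$ by $2^{i-1}$ times
$$\ln(1+\lambda F_{i-1})+2\ln(1-\lambda F_i/2)\ge4\lambda^2\bar g^2-\tfrac{27}8\lambda^2\bar g^2\ge0 .$$
It changes $\sum_j2^j\ln(y_je^{G_j})$ by $2^{i-1}$ times
$$\ln(1+\lambda q^{i-1}F_{i-1})+2\ln(1-\lambda q^iF_i/2)\le\lambda(q^{i-1}F_{i-1}-q^iF_i)<-\lambda^2\beta/4 .$$
Both sums start at zero, which proves (a).

(b) We have $q^0F_0=0$ and $q^J=y_J$, so the comparisons give $y_JF_J\le J\lambda\beta/4$. The deficit bound gives
$$\lambda y_JF_J\ge\ln\big(y_J(1+\lambda F_J)\big)\ge p\ln(1+\lambda F_J)-\lambda^2\beta/4\ge\lambda pF_{J+1}-\lambda^2\beta/4 .$$
Since $F_{J+1}=\bar g-\bar g^2/2$, we obtain $p\bar g-\frac12p(\bar g^2)\le(J+1)\lambda\beta/4=\beta/32$.

Choose the sign for which $p\bar g=|pg-q^0g|$. Then $p(\bar g^2)\le\operatorname{Var}_pg+p\bar g$, and rearranging proves accuracy. ∎

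**Lemma 4.** *If $G$ is fixed and the samples of layer $i\ge1$ are independent draws from $p$, then $\mathbb E\exp(D_i(G)/\xi)\le4$.*

*Proof.* Write $n'=n/\beta$ and shift $G$ so that $pG=0$. The uniform part of $y_i$ gives $y_ie^G\ge e^{\max G-B}$. Hence $\beta D_i(G)\le B$ always, and $D_i(G)\le0$ if $\max G\ge B$. We may therefore assume $G\le B$.

Put $\alpha=1/(2B)\le1/2$. The function $\ln(1-\alpha x)+\alpha(e^x-1)$ vanishes at $0$, and its derivative is $\alpha\big(e^x-(1-\alpha x)^{-1}\big)$. The derivative is nonpositive for $x\le0$. It is nonnegative on $[0,B]$, where $(1-\alpha x)^{-1}\le1+2\alpha x\le e^x$. Thus
$$p\exp\big(-\alpha(e^G-1)\big)\le1-\alpha\,pG=1 .$$

Let $b\ge1$. By Markov's inequality, the empirical mean of $e^G$ is at least $1-2Bb/n'$ with probability at least $1-e^{-b}$. Suppose it is. If $2Bb/n'\le\frac12$, then $\beta D_i(G)\le(2+4Bb)/n'$. Otherwise $\beta D_i(G)\le B\le4B^2b/n'$. In both cases $D_i(G)\le\xi b/2$.

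So $2D_i(G)/\xi$ is stochastically dominated by one plus a standard exponential variable. The expectation is at most $2\sqrt e<4$. ∎

### 4.3. What Survives a Rewind

A *checkpoint* is the end of a round. At a checkpoint, a revision or an estimator is *live* if it was not made during a block that has already been rewound. The functions $G_i$ of a live estimator come exactly from its live revisions. At most $\Gamma$ estimators are live, counting those that have been superseded.

Let $R_i$ be the number of live revisions of index at least $i$. Call a block of scale $j<d$ *$i$-large* if $\Theta W^j\ge2^{i-1}$. There are $W^{d-j}$ blocks of scale $j$, so the number $N_i$ of $i$-large blocks satisfies
$$2^iN_i\le4\Theta W^d,\qquad N_J=0.\tag{9}$$

**Lemma 5.** *With probability at least $1-\delta/3$, both of the following hold at every checkpoint reached.*

*(a) For $1\le i\le J$, the sum of $D_i(G_i)$ over live estimators is at most $\xi\big(R_i\iota+N_i\ln(S+1)\big)$.*

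*(b) If $R_J=0$, then $D_J(\ln(1+\lambda F_J))\le\xi\iota$ for every estimator in use, every test and both signs.*

*Proof.* We show that a short script determines the functions $G_i$ without reference to the samples on which their deficits are measured. We then take a union bound over scripts.

*Scripts.* Fix $i$. If $R_i=0$, every term in (a) is zero. Otherwise only the estimators involved in those $R_i$ revisions contribute. Call them *targets*. *Mark* every $i$-large block, and all $W$ sub-blocks of each block that built a target. The *script* consists of:

- the checkpoint;
- for each of the $R_i$ revisions, its leaf, round, estimator, test number, sign and index;
- for each marked block, whether it was rewound before the checkpoint and, if so, the state in which it ended.

An estimator is named by its block and token. So a checkpoint or a revision has at most $Q$ descriptions, and the number of scripts with $R$ revisions is at most
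$$Q\,\big(Q(S+1)^W\big)^R(S+1)^{N_i}.\tag{10}$$

*Generating the run.* Fix any script. Call a block *skipped* if it is maximal among those that the script declares rewound. For each block with marked sub-blocks and each token $(z,\ell)$, prepare an independent infinite *tape* of draws from $p_z$.

Inside a skipped block, let each probe step that carries a token take its outcome from the next unused entry of the parent block's tape for that token. All remaining randomness comes from independent sources, one for each leaf and one for each block's coin. Every step receives a fresh draw from the correct distribution, so this construction has the law of the actual run.

*The replay.* Using the same randomness, run the agent up to the checkpoint with three changes.

1. Omit each skipped block and jump to its scripted final state.
2. Let each block with marked sub-blocks build its estimators directly from the initial entries of its tapes.
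3. Evaluate no comparison of index at least $i$. In a round listed in the script, make the listed revision. In other rounds, use only the comparisons of lower index.

If the replay does not reach the checkpoint or cannot follow the script, let its output be zero. Otherwise it outputs the functions $G_i$ of the targets.

By (2), a revision can be carried out knowing only its test, sign, index and $q^0$. So the replay never reads the tape segments that form layer $i$ of the targets. These segments are independent of each other and of its output. By Lemma 4 and Markov's inequality, their deficits on that output sum to more than $\xi(R\iota+N_i\ln(S+1))$ with probability at most
$$4^Re^{-R\iota}(S+1)^{-N_i}.\tag{11}$$

*Correctness of the replay.* Suppose the script is the true one. Three observations show, by induction on time, that the replay agrees with the actual run outside the skipped blocks.

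First, targets are live, so no rewound block contains or equals a block that built one. A rewound block that contains a marked block is therefore itself marked. Thus each rewound block either lies within a skipped block or is replayed in full.

Second, a rewound block was not pinned. If it contains a revision of index at least $i$, it is therefore $i$-large. So every such revision outside the skipped blocks is live and appears in the script. In any other round, the first failing comparison, if there is one, has index below $i$, and the replay finds it.

Third, a skipped block changes no level, estimator or list, and it pins no ancestor. It leaves behind only its final state and its additions to its parent's pools. Marked blocks come in complete families of siblings, so those pools are initial segments of the tapes. The replay therefore builds the same estimators as the actual run.

*Union bound.* Multiplying (10) by (11) and summing, (a) fails with probability at most
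$$J\sum_{R\ge1}\big(4Q^2(S+1)^We^{-\iota}\big)^R=J\sum_{R\ge1}\Big(\frac{\delta}{10J}\Big)^R\le\frac\delta5 .$$

For (b), use the same construction with $i=J$ and no revisions. The script now names a checkpoint, one target, a test and a sign, and the replay outputs $\ln(1+\lambda F_J)$. Since $N_J=0$, there are at most $Q(S+1)^W$ scripts. Each fails with probability at most $4e^{-\iota}$, for a total of at most $\delta/10$. ∎

**Lemma 6.** *On the event of Lemma 5, the total weight $\Omega$ of live revisions satisfies*
$$\Omega\le\tfrac12\Theta(W/3)^d\tag{12}$$
*at every checkpoint. No leaf runs out of rounds, and the model is accurate whenever the agent acts.*

*Proof.* Since $y_0$ is uniform, $D_0(G_0)\le2^{\ell^*}\ln(2S)\le\lambda^2\Theta/4$. Also $\sum_{i\ge1}2^iR_i\le4\Omega$. Summing Lemma 3(a) over live estimators and applying Lemma 5(a) and (9) gives
$$\frac{\lambda^2}4\Omega\le\frac{\lambda^2}4\Gamma\Theta+4\xi\iota\,\Omega+4\xi J\Theta W^d\ln(S+1).$$
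Divide by $\lambda^2/4$. By (3) and (4), the middle term becomes at most $\Omega/2$, and each of the others at most $\Theta(W/3)^d/8$. This proves (12).

A revision of index $J$, or $\Theta W^d$ revisions within one leaf, would violate (12) at the next checkpoint. So neither occurs. Accuracy follows from Lemma 5(b) and Lemma 3(b), since $\xi\iota\le\lambda^2/4$. ∎

### 4.4. Counting Probes

We may suppose that every block's coin is drawn in advance and revealed when the block ends. Call a leaf *lucky* if its own coin and the coins of all its ancestors below the top block show heads.

**Lemma 7.** *A token occurs at most $2M_j$ times in the list of a block of scale $j$. With probability at least $1-\delta/3$, no pool is ever too short and at least $(W/3)^d$ leaves are lucky.*

*Proof.* Levels never decrease from the start of one sub-block to the start of the next. By Algorithm 2, a token that is still current after a sub-block has been processed occurs fewer than $M_j$ times in the list.

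Consider the last sub-block that adds a given token to the list. Before that sub-block, the token was absent or current, so it occurred fewer than $M_j$ times. By induction, the sub-block adds at most $2M_{j-1}\le M_j$ copies. This proves the first claim.

Now fix a block of scale $j\ge1$ and a token $x=(z,\ell)$. For its $t$-th sub-block, let $w_t=0$ if the sub-block is pinned. Otherwise let $w_t$ be the number of copies of $x$ it returns, divided by $M_{j-1}$ and capped at 1.

The $t$-th coin is independent of $w_t$ and of the past, and $\frac12(3/2)^w+\frac12(1/2)^w\le1$ on $[0,1]$. Let $X$ and $X'$ be the running sums of $w_t$ over heads and over tails. Then $(3/2)^X2^{-X'}$ is a nonnegative supermartingale. By the maximal inequality, the probability of ever having $X\ge\Lambda$ and $X'\le\Lambda/4$ is at most $e^{-\Lambda/5}$.

If the block is to build an estimator for $x$, then $x$ is still current. So the cap did not affect the appended lists, and $X\ge M_j/M_{j-1}=\Lambda$. Outside the exceptional event, the steps in the pool of $x$ therefore raised more than $\Lambda M_{j-1}/4\ge4m$ alarms.

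For a fixed set of sub-blocks, consider the first $m2^{\ell+1}$ steps in them that carry $x$, or all such steps if there are fewer. Each raises an alarm independently with probability $2^{-\ell}$. By Chernoff's bound, they raise $4m$ or more alarms with probability at most $e^{-2m/3}$. There are $2^W$ sets of sub-blocks, and $2^We^{-2m/3}\le e^{-\Lambda}$. Outside this second exceptional event, the pool is long enough.

Finally, by Hoeffding's bound, a block has fewer than $W/3$ sub-blocks showing heads with probability at most $e^{-W/18}\le e^{-\Lambda/6}$. If no block does, at least $(W/3)^d$ leaves are lucky. The total failure probability is at most $3\Gamma W^de^{-\Lambda/6}\le\delta/3$. ∎

*Proof of Theorem 1.* Assume the events of Lemmas 5 and 7, so that the agent never halts. By Lemma 6 and Lemma 2(b), every step outside a probe has $\bar\Delta_\pi(s)\le9\eta H=\epsilon$.

Suppose that BLOCK$(d)$ finishes. The token of a lucky leaf reaches its list unless the leaf lies in a pinned block of some scale $j<d$. Such a block contains a revision of weight greater than $\Theta W^j$. That revision is never undone: the blocks containing it are pinned up to scale $j$, and above that scale they show heads or are the top block.

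A revision of weight $\omega$ pins a nested family of blocks covering fewer than $\omega/\Theta$ leaves. By (12) at the last checkpoint, at most $\frac12(W/3)^d$ lucky leaves are lost in this way. So the final list has at least $\frac12(W/3)^d>2\Gamma M_d$ entries, which contradicts Lemma 7. The agent therefore runs forever and completes fewer than $W^d$ leaves.

A probe starts at a state with $U(s)>\eta^2$. If the model is accurate, Lemma 2(a) shows that the probe raises an alarm with probability at least $\eta^2/2$. Its expected length is at most $H$, so alarms at level $\ell^*$ have probability at most $H2^{-\ell^*}\le\eta^2/4$. Each such probe thus ends its leaf with conditional probability at least $\eta^2/4$.

By Chernoff's bound for adapted trials, there are at most $N'=\lceil8W^d/\eta^2\rceil$ probes, except with probability $e^{-W^d/4}$. Each step ends its probe with probability at least $1/H$. So the probes take at most $\lceil2HN'\rceil$ steps, except with probability $e^{-N'/4}$. These two probabilities sum to less than $\delta/3$. The policy is interrupted or changed only at probes, and (5) completes the proof. ∎

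The hierarchy enters this argument only through $\ln k$. A hierarchy of height $h$ has $\ln C=O((h+1)\ln(2K))$, so $\kappa=\tilde O(\min\{h+1,H\})$. If it has polynomially many call paths, as every tree does, then $\kappa$ is logarithmic.

## 5. A Lower Bound

Lattimore and Hutter (2012) proved a lower bound of order $SAH^3/\epsilon^2$ for flat problems. Our criterion differs from theirs, so we give a direct proof. It uses the self-loop construction of Azar et al. (2013).

**Theorem 8.** *Let $S\ge4$, $A\ge2$, $H\ge\log_2S$ and $\epsilon\le H/32000$, and let the hierarchy be a root whose children are the primitive actions. Suppose that in every such environment, with probability at least $3/4$, an agent's policy is $\epsilon$-recursively optimal at the current state on all but $N$ steps. Then $N=\Omega(SAH^3/\epsilon^2)$.*

*Proof.* Take a complete binary tree of states with at least $S/4$ leaves, together with a sink. Actions move deterministically down the tree and earn nothing. The sink earns nothing and returns to the top with probability $1/H$. Any spare states behave like the sink. At a leaf $x$, action $b$ earns 1 and moves to the sink with probability $\rho_{x,b}/H$, otherwise staying at $x$.

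Put $\zeta=4000\epsilon/H\le1/8$. In the base environment, one default action at each leaf has $\rho=1-\zeta$ and the others have $\rho=1$. Each alternative environment lowers a single nondefault $\rho_{x,b}$ to $1-2\zeta$.

The expected discount on leaving a leaf is $\gamma\rho/(1+\gamma\rho)$. Since $\gamma\ge1/2$, it increases by at least $\zeta/8$ when $\rho$ increases by $\zeta$. The sink has value at most $H/2$. So a policy that misses the best action at $x$ has $\Delta_\pi(x)\ge\zeta H/16$.

From any state, the agent can pass through a leaf, the sink and the top to reach $x$. The expected discount along this route is at least $\frac14\cdot\frac15\cdot\frac13\cdot\frac14$. Such a policy therefore has $\bar\Delta_\pi\ge\zeta H/3840>\epsilon$ everywhere.

It follows that a majority vote over the policies of the first $2N+1$ steps finds the best action at every leaf with probability at least $3/4$. The Kullback–Leibler divergence between the laws of these steps, in the base environment and in any alternative, is then at least $\frac12\ln3$. Each visit to the altered pair contributes at most $16\zeta^2/H$. So in the base environment, each nondefault pair at a leaf is visited at least $H/(32\zeta^2)$ times in expectation. Summing gives $2N+1\ge S(A-1)H/(128\zeta^2)$. ∎

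Placing a chain of nonterminating, single-child tasks above the root gives the same bound for trees of every height.

## 6. Related Work

The closest result is that of Jong and Stone (2008), whose problem and model decomposition we use. Their argument passes uniform error bounds from children to parents and loses a factor at each level. Brunskill and Li (2014) and Fruit and Lazaric (2017) analyzed exploration with options whose policies are already available. Drappo et al. (2024) bounded the regret of learning two levels under structural assumptions. Jonsson et al. (2026) gave a PAC bound for two levels in the episodic setting, which at fixed confidence is quadratic in the number of subproblem states. They assume that a subtask's near-optimality controls its exit distribution. In return they compete with the exact optimum and benefit from state abstraction, so their result and ours are not directly comparable.

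For flat problems, Lattimore and Hutter (2012) obtained the rate $SAH^3/\epsilon^2$ when each pair has at most two successors, and Zhang et al. (2021) obtained it for sufficiently small $\epsilon$. Linear bounds for flat problems rely on a fixed optimal value function. In a hierarchy, a parent's optimal value changes with the learned policies of its children. Our explicit choice between exploring and exploiting follows Kearns and Singh (1998). The alarm rate combines the optimistic termination of R-MAX with the inverse-count bonus of Ménard et al. (2021). Zhang et al. (2024) used doubling batches, and confronted the dependence between samples and visit counts, in episodic problems.

The layered estimator draws on adaptive data analysis. Correcting a public model by multiplicative weights is due to Hardt and Rothblum (2010), and Bassily et al. (2016) derived from it a sample bound cubic in the inverse accuracy. Union bounds over short transcripts appear in Dwork et al. (2015). Gribelyuk et al. (2026) answer adaptive queries by reweighting samples in response to a corrector, which is the nearest idea to our revisions. We needed a variance-sensitive estimator that tolerates rewinding, and so proved its properties directly.

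## 7. Conclusions

Approximate recursive optimality can be learned from one trajectory with a number of exploratory steps that is nearly linear in the number of state-action pairs, at any height. For trees, in the range of Theorem 8, the bound is optimal up to logarithms and an arbitrarily small power of $SA$.

We do not know whether that power can be removed, or whether $\kappa$ is necessary when subtasks are shared. In that case the number of tests, and hence the computation, can also be exponential. Finally, our agent uses no state abstraction and explores outside the hierarchy. The theorem therefore limits what a hierarchy can cost, and leaves open how much a well-chosen one can save.
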